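# The exact a priori mini-batch growth for stochastic gradient methods without bounded variance

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic gradient method; Line search; Mini-batch size; Unbounded variance; Lower bounds

**Abstract.** We determine how fast a mini-batch size fixed in advance must grow for a line search stochastic gradient method to converge. The objective is a finite sum that has a minimizer. Its components have Lipschitz continuous gradients but need not be convex or bounded below. Indices are sampled with replacement, and the maximal learning rate is below $2/L$, where $L$ is the Lipschitz constant of the full gradient. Under bounded variance, the condition $\sum_k1/N_k<\infty$ on the sizes $N_k$ is known to suffice. We prove that without a variance bound, for non-decreasing $N_k$, the gradient vanishes almost surely on every such problem if and only if $N_k/k^2\to\infty$. If the variance is $\mathcal O(1+\|x\|^{2q})$ with $0\le q<1$, the exact condition is $\sum_k(k^{2q}/N_k)^{1/(1-q)}<\infty$. Whenever the condition fails, we construct a coercive average of two functions of two variables on which, with probability as close to one as desired, the objective tends to infinity and the gradients are unbounded. The analysis also covers diminishing learning rates. With a fixed mini-batch size and no variance bound, rates proportional to $k^{-\nu}$, $0\le\nu\le1$, work on every such problem if and only if $\nu>2/3$.

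## 1. Introduction

We consider the finite-sum problem

$$\min_{x\in\mathbb R^d}f(x)\equiv\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where each $f_i$ has a Lipschitz continuous gradient. Franchini, Porta, Ruggiero, Trombini and Zanni [1] study a stochastic gradient descent (SGD) scheme for (1) whose learning rate comes from a monotone or non-monotone line search. Their Theorem 2.1 states that $\nabla f(x^{(k)})\to0$ almost surely (a.s.) if the variance of the $k$th mini-batch gradient is bounded by a summable sequence $\varepsilon_k$.

To avoid testing this condition during the run, they choose the mini-batch sizes in advance by the rule $N_k\ge C/\varepsilon_k$. Any schedule with $\sum_k1/N_k<\infty$ is then allowed, so the growth can be barely faster than linear. The rule rests on an extra hypothesis, namely that the variance of a single sampled gradient stays below $C$ [1, Eq. (18)]. The standing assumptions of [1] allow this variance to grow like $\|x\|^2$. In this paper we find exactly which non-decreasing a priori schedules remain valid when the hypothesis is weakened or removed.

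**Related works.** Geometric a priori growth is analysed in [2], and a variance test carried out during the run is analysed in [3]. For diminishing learning rates, the Robbins–Monro conditions $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ give a.s. stationarity when the variance is $\mathcal O(1+\|\nabla f\|^2)$ [4]. Variance bounds involving the optimality gap are treated in [5].

Variance of order $1+\|x\|^2$ goes back to Blum and Gladyshev; see [6] for its history and for the convex case. The closest works are three recent ones on non-convex problems. Fazla et al. give oracle lower bounds and an anchored method [7], and they study mini-batch sizes that adapt to the distance travelled [8]. Wu [9] gives finite-horizon stationarity bounds for plain SGD, together with an example of instability at a fixed learning rate and a fixed sample size.

These results concern a prescribed accuracy or horizon, or a noise level that is never reduced. We study one fixed problem over an infinite run with vanishing noise level. To our knowledge, no necessary and sufficient condition on the schedule was known under growing variance, nor an example in which polynomially growing mini-batches with $\sum1/N_k<\infty$ fail.

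Two ideas in our construction come from elsewhere. Noise that raises the objective underlies the finite-horizon lower bounds of Drori and Shamir [10]. Directed motion produced by switching between two periodic potentials is the ratchet mechanism of Chauwin, Ajdari and Prost [11].

**Contributions.** For each growth exponent $q\in[0,1]$ of the noise we identify a condition $(G_q)$ on the schedule.

- Condition $(G_q)$ is sufficient for a.s. convergence of the gradient to zero (Theorem 2.1).
- It is also necessary, provided that the ratio of trial learning rate to mini-batch size is non-increasing (Theorem 3.1). The counterexample has $n=d=2$. Its line search never backtracks on the event of divergence, so it also applies to plain SGD.
- For a constant trial learning rate and $N_k=\lceil c(k+1)^p\rceil$ with $p\le2q$, even $\inf_k\mathbb E\|\nabla f(x^{(k)})\|^2$ can be positive (Theorem 3.2). This range of $p$ is exact.

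The case $q=1$ needs no variance assumption. There the scheme of [1] requires super-quadratic growth, and the Robbins–Monro conditions do not suffice for plain SGD.

**Notations.** We write $\mathbb E_k$ for the expectation conditioned on the first $k$ mini-batches. The letters $c$ and $C$ denote positive constants that may change between lines and do not depend on the running indices.

**Outline of the paper.** Section 2 describes the scheme and proves sufficiency. Section 3 constructs the counterexamples. Section 4 specializes the results to common schedules, and Section 5 concludes.

## 2. The general scheme and a sufficient growth condition

A *schedule* consists of deterministic mini-batch sizes $N_k\ge1$ and trial learning rates $s_k\in(0,\alpha_{max}]$ with $\sum_ks_k=\infty$. From a deterministic point $x^{(0)}$ we iterate

$$x^{(k+1)}=x^{(k)}-\alpha_kg_k,\qquad g_k=\nabla f_{\mathcal N_k}(x^{(k)}),\qquad f_{\mathcal N_k}=\frac1{N_k}\sum_{i\in\mathcal N_k}f_i.\tag{2}$$

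The mini-batch $\mathcal N_k$ consists of $N_k$ independent uniform indices, drawn independently of the past. This is the sampling model behind [1, Eq. (18)], and it makes the estimates unbiased.

> **Algorithm 1.** Given $\beta,\gamma\in(0,1)$ and an integer $M\ge0$, let $\alpha_k$ be the largest $\alpha\in\{s_k,\beta s_k,\beta^2s_k,\dots\}$ such that
> $$f_{\mathcal N_k}(x^{(k)}-\alpha g_k)\le\max_{0\le j\le\min\{k,M\}}f_{\mathcal N_{k-j}}(x^{(k-j)})-\gamma\alpha\|g_k\|^2.$$

The scheme of [1] is the case $s_k\equiv\alpha_{max}$. By *plain SGD* we mean (2) with $\alpha_k=s_k$. All our theorems hold for both choices of $\alpha_k$.

**Assumptions**

- **(A)** $f$ attains its minimum $f^*$.
- **(B)** Each $\nabla f_i$ is $L_{max}$-Lipschitz continuous. We denote by $L$ a Lipschitz constant of $\nabla f$.
- **(V$_q$)** For some $\sigma$ and all $x$, $\ \frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2(1+\|x\|)^{2q}$.

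Assumption V$_0$ is bounded variance. Assumption V$_1$ follows from B and is therefore no restriction. Set

$$t_k=\sum_{j<k}s_j,\qquad\theta_k=\frac{s_k}{N_k},\qquad\rho_k=t_{k+1}^{2q}\theta_k.$$

We call $t_k$ the *time* of iteration $k$. The growth condition is

$$(G_q)\qquad\sum_ks_k\rho_k^{1/(1-q)}<\infty\quad\text{if }q<1,\qquad\qquad\rho_k\to0\quad\text{if }q=1.$$

We need two known facts. The first is the Descent Lemma argument of [1, Lemma 2.2].

**Lemma 2.1.** *Under Assumption B, Algorithm 1 returns $\alpha_k\ge\min\{s_k,2\beta(1-\gamma)/L_{max}\}$. It returns $\alpha_k=s_k$ if $s_k\nabla f_{\mathcal N_k}$ is $2(1-\gamma)$-Lipschitz continuous on the segment from $x^{(k)}$ to $x^{(k)}-s_kg_k$.*

The second is Copson's weighted form of Hardy's inequality.

**Lemma 2.2** ([12, Ch. IX]). *For all nonnegative $D_0,\dots,D_{K-1}$,*

$$\sum_{k<K}s_k\Big(\frac1{t_{k+1}}\sum_{j\le k}s_jD_j\Big)^2\le4\sum_{k<K}s_kD_k^2.$$

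The noise bounds the gradients, the gradients bound the distance travelled, and the distance bounds the noise. The next proof closes this loop with Lemma 2.2.

**Theorem 2.1.** *Suppose that A, B and V$_q$ hold, with $q\in[0,1]$ and $\alpha_{max}<2/L$.*

*(i) If $q<1$, then for every $K$,*

$$\sum_{k<K}s_k\mathbb E\|\nabla f(x^{(k)})\|^2\le C\Big(1+\sum_{k<K}s_k\rho_k^{1/(1-q)}\Big).$$

*(ii) If $(G_q)$ holds, then $\sum_ks_k\mathbb E\|\nabla f(x^{(k)})\|^2<\infty$. Moreover, a.s., $f(x^{(k)})$ has a finite limit and $\nabla f(x^{(k)})\to0$.*

**Proof.** Put $e_k=g_k-\nabla f(x^{(k)})$, $\kappa=1-L\alpha_{max}/2>0$ and $\hat s=2(1-\gamma)/L_{max}$. Let $J=\{k:s_k>\hat s\}$, or $J=\emptyset$ for plain SGD. Each iterate takes finitely many values, so its moments are finite.

We first show that

$$\mathbb E_kf(x^{(k+1)})\le f(x^{(k)})-c\,s_k\|\nabla f(x^{(k)})\|^2+Cs_k^2\,\mathbb E_k\|e_k\|^2.\tag{3}$$

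If $k\notin J$, then $\alpha_k=s_k$, and (3) follows from the Descent Lemma and $\mathbb E_ke_k=0$. If $k\in J$, the Descent Lemma gives

$$f(x^{(k+1)})-f(x^{(k)})\le-\kappa\alpha_k\|g_k\|^2+\alpha_ke_k^Tg_k\le-\frac{\kappa\alpha_k}2\|g_k\|^2+\frac{\alpha_k}{2\kappa}\|e_k\|^2.$$

Here $\|g_k\|^2\ge\frac12\|\nabla f(x^{(k)})\|^2-\|e_k\|^2$, and Lemma 2.1 gives $(\beta\hat s/\alpha_{max})s_k\le\alpha_k\le s_k^2/\hat s$. So (3) holds again.

Write

$$x^{(k+1)}-x^{(k)}=-s_kd_k-\mathbf 1_{k\notin J}\,s_ke_k,$$

where $d_k=\nabla f(x^{(k)})$ for $k\notin J$ and $d_k=(\alpha_k/s_k)g_k$ for $k\in J$. Let $D_k^2=\mathbb E\|d_k\|^2$ and $W_K=\sum_{k<K}s_k^2\mathbb E\|e_k\|^2$. Summing (3), and using $s_k\le s_k^2/\hat s$ on $J$, we obtain

$$\sum_{k<K}s_k\big(\mathbb E\|\nabla f(x^{(k)})\|^2+D_k^2\big)\le C(1+W_K).\tag{4}$$

Let $r_k^2=\mathbb E(1+\|x^{(k)}\|)^2$. The $e_k$ are martingale differences, so for $k<K$,

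$$r_k\le r_0+W_K^{1/2}+\sum_{j\le k}s_jD_j.$$

Since $\sum_ks_k/t_{k+1}^2\le2/s_0$, Lemma 2.2 and (4) yield

$$\sum_{k<K}s_k(r_k/t_{k+1})^2\le C(1+W_K).\tag{5}$$

Independent sampling, V$_q$ and Jensen's inequality give

$$s_k^2\,\mathbb E\|e_k\|^2\le\sigma^2s_k\rho_k(r_k/t_{k+1})^{2q}.\tag{6}$$

For $q<1$, let $S_K=\sum_{k<K}s_k\rho_k^{1/(1-q)}$. By (5), (6) and Hölder's inequality, $W_K\le C(1+W_K)^qS_K^{1-q}$. Hence $W_K\le C(1+S_K)$, and (4) proves (i).

For $q=1$ and $\rho_k\to0$, (5) and (6) give $W_K\le W_{k_0}+\frac12(1+W_K)$ for some $k_0$ and all $K$. Thus $(G_q)$ implies $\sup_KW_K<\infty$ in both cases, and (4) proves the first claim in (ii).

By (3), the process $f(x^{(k)})-f^*+C\sum_{j\ge k}s_j^2\mathbb E_k\|e_j\|^2$ is a nonnegative supermartingale. Its last term is a nonnegative supermartingale whose mean tends to zero, so that term tends to zero a.s. Hence $f(x^{(k)})$ converges a.s.

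Finally, a.s. $\sum_ks_k\|d_k\|^2<\infty$ and the series $\sum_{k\notin J}s_ke_k$ converges. Let $I_k=\{j\ge k:t_j\le t_k+1\}$. The Cauchy–Schwarz inequality gives $\max_{j\in I_k}\|x^{(j)}-x^{(k)}\|\to0$. Since $\sum_{j\in I_k}s_j\ge1$,

$$\min_{j\in I_k}\|\nabla f(x^{(j)})\|^2\le\sum_{j\ge k}s_j\|\nabla f(x^{(j)})\|^2\to0.$$

Lipschitz continuity now gives $\nabla f(x^{(k)})\to0$. □

## 3. A specific construction: a problem on which the iterates climb

We work in the plane, with $x=(y,z)$, $f_1=f+h$ and $f_2=f-h$. Then $f_{\mathcal N_k}=f+\xi_kh$, where $\xi_k$ is the mean of $N_k$ independent random signs.

The iterates first slide down a gentle slope in $y$. This takes them far enough from the origin for the noise to be large. The noise then shakes $z$, and a ratchet turns the oscillations of $z$ into uphill motion in $y$. The height gained exceeds the height lost, so the process can be repeated on a longer time scale.

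### A single module

Let $\chi(z)=\sin(\pi z/20)$ for $|z|\le10$, and $\chi(z)=\operatorname{sign}z$ otherwise. Fix two $C^\infty$ functions with compact support:

- $\omega:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac12,8\pi+\frac12]$ and to $0$ outside $[-1,8\pi+1]$;
- $\psi$, with $|\psi'|\le1$ and $\psi(u)=u$ for $|u|\le1$.

For a positive integer $\ell$, call $I=[0,8\pi\ell]$ the *ratchet* and define

$$F_\ell(y,z)=\frac{z^2}2-y+4\int_0^y\mathbf 1_I(u)\sin u\,(\sin u-\chi(z))\,du,\qquad H_\ell(y,z)=\ell\,\omega(y/\ell)\,\psi(z/\ell).$$

Then

$$\partial_yF_\ell=-1+4\,\mathbf 1_I(y)\sin y\,(\sin y-\chi(z)),\qquad\partial_zF_\ell=z-4\,\mathbf 1_I(y)\chi'(z)(1-\cos y).\tag{7}$$

It follows that $\nabla F_\ell$ is $9$-Lipschitz continuous, $|\partial_yF_\ell|\le7$ and $|\partial_zF_\ell-z|\le2$. Also, $\partial_zF_\ell$ increases in $z$ at rate at least $\frac12$. For an absolute constant $C$,

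$$\|\nabla H_\ell\|\le C,\qquad\|\nabla^2H_\ell\|\le C/\ell,\qquad|\partial_zH_\ell|\le1,\qquad|\partial_yH_\ell|\le C|z|/\ell.\tag{8}$$

Consider the recursion

$$X_{k+1}=X_k-s_k\nabla F_\ell(X_k)-\zeta_k\nabla H_\ell(X_k),\qquad X_k=(y_k,z_k).\tag{9}$$

The $\zeta_k$ are independent, and each is a deterministic multiple of a sum of independent signs. In particular, $\mathbb E\zeta_k^4\le3(\mathbb E\zeta_k^2)^2$.

**Lemma 3.1.** *There are absolute constants $s_*\le1/100$, $C_0$ and $C_1$, with $C_0$ a power of $4$, for which the following holds. Suppose that*

- *$s_k\le s_*$ for all $k$;*
- *$s_k\le\mathbb E\zeta_k^2\le32s_k$ whenever $t_k<C_0\ell$;*
- *$y_0\in[-2\ell,-2\ell+1]$ and $|z_0|\le1$.*

*Let $\tau$ be the first index with $y_\tau\ge(8\pi+2)\ell$. With probability at least $1-C_1/\ell$, we have $t_\tau\le C_0\ell$ and*

$$y_k\ge-2\ell,\quad|z_k|\le\ell\quad(k\le\tau),\qquad|y_{k+1}-y_k|\le1,\quad|\zeta_k|\le\sqrt\ell\quad(k<\tau).\tag{10}$$

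**Proof.** We may assume $\ell\ge6$. The constants $s_*$ and $C_0$ are fixed in Steps 3 and 4, independently of the probability bound in Step 1. We consider indices up to the first $K$ with $t_K\ge C_0\ell$.

By (7) and (8),

$$z_{k+1}=(1-s_k)z_k+s_k\mu_k-\eta_k\zeta_k,$$

where $\mu_k$ and $\eta_k=\partial_zH_\ell(X_k)$ are functions of $X_k$, with $|\mu_k|\le2$ and $|\eta_k|\le1$. Put $P_{i,k}=\prod_{j=i}^{k-1}(1-s_j)$. Since $\sum_{j=i}^{k-1}P_{j+1,k}s_j\le1$,

$$\Big|z_k-P_{i,k}z_i+\sum_{j=i}^{k-1}P_{j+1,k}\eta_j\zeta_j\Big|\le2.\tag{11}$$

Given the past at index $i$, the sum in (11) has second moment at most $32$. In particular, $\mathbb Ez_k^2\le81$.

*Step 1: small perturbations.* Let $\mathcal E$ be the event that $|\zeta_k|\le\sqrt\ell$ for all $k<K$ and that, for all $k\le K$,

$$\Big|\sum_{j<k}\zeta_j\,\partial_yH_\ell(X_j)\Big|\le\frac14,\qquad\Big|\sum_{j<k}\eta_j\zeta_j\Big|\le\frac\ell4.$$

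By (8), these two martingales have final second moments at most $C/\ell$ and $C\ell$, respectively. Also, $\sum_{k<K}\mathbb E\zeta_k^4\le C\ell$. The inequalities of Doob and Markov give $\mathbb P(\mathcal E^c)\le C/\ell$.

On $\mathcal E$, summation by parts in (11) gives $|z_k|\le3+\ell/2\le\ell$. Moreover, $|y_{k+1}-y_k|\le7s_k+\frac12\le1$. On $[-2\ell,-\ell]$ the motion is deterministic and to the right, so $y_k\ge-2\ell$. Thus the bounds in (10) hold on $\mathcal E$ up to index $K$.

*Step 2: no backward slip.* On $[-\ell/2,8\pi\ell+\ell/2]$ we have $\partial_yH_\ell=0$. There $y_{k+1}$ is the image of $y_k$ under the increasing map $y\mapsto y-s_k\partial_yF_\ell(y,z_k)$. By (7), this map moves every multiple of $\pi$ to the right. On $\mathcal E$ the steps in $y$ have length at most $1$, so none of the points $0,\pi,\dots,8\pi\ell$ is crossed backwards.

Outside $I$ we have $\partial_yF_\ell=-1$. Hence, on $\mathcal E$, reaching $0$ takes time at most $2\ell+1$. The same bound holds for going from $8\pi\ell$ to $(8\pi+2)\ell$.

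*Step 3: favourable blocks.* Divide the indices into consecutive blocks. A block $[i,i'')$ has a first part $[i,i')$ whose duration lies in $[1,1+s_*]$, and a second part $[i',i'')$ whose duration lies in $[4,4+s_*]$. Within a block, $e^{-6}\le P_{i,k}\le1$. Set

$$Z_k=\sum_{j=i}^{k-1}\zeta_j/P_{i,j+1},\qquad\varsigma=(-1)^{\lfloor y_i/\pi\rfloor}.$$

Call the block *favourable* if $|z_i|\le40$ and $-\varsigma Z_k\ge13e^6$ for all $k\in[i',i'']$.

We claim that, on $\mathcal E$, a favourable block with $y_i\in[0,8\pi\ell)$ takes $y$ to or past the next multiple of $\pi$. Otherwise, by Step 2, $y_k$ stays between the same two multiples of $\pi$ throughout the block. Then $\eta_k=1$ and $\sin y_k=\varsigma|\sin y_k|$. In the second part of the block, (11) gives

$$\varsigma z_k\ge e^{-6}(13e^6-40)-2\ge10.$$

So $\chi(z_k)=\varsigma$, and (7) gives

$$\partial_yF_\ell(X_k)=-1+4(\sin^2y_k-|\sin y_k|)\le-1.$$

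Thus $y$ advances by at least $4>\pi$, which is a contradiction.

Next we bound the probability that a block is favourable. The process $Z$ is symmetric and independent of the past. The increment $Z_{i''}-Z_{i'}$ has variance at most $160e^{12}$. By Kolmogorov's inequality,

$$\max_{i'\le k\le i''}|Z_k-Z_{i'}|\le20e^6$$

with probability at least $\frac12$, independently of $Z_{i'}$.

The variable $Z_{i'}$ is a linear combination of independent signs, with variance at least $1$ and coefficients at most $e^6\sqrt{32s_*}$. Let $4p_0$ be the probability that a standard normal variable exceeds $33e^6$. By the Berry–Esseen theorem, $\mathbb P(Z_{i'}\ge33e^6)\ge2p_0$ if $s_*$ is a small enough absolute constant. Hence, given the past, a block with $|z_i|\le40$ is favourable with probability at least $p_0$.

*Step 4: counting.* Consider the first $Q=\lceil36\ell/p_0\rceil$ blocks. Choose a power of $4$ with $C_0\ge230/p_0$, so that $6Q+2\ell+1\le C_0\ell$.

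By (11), each block satisfies $|z_{i''}|\le\frac12|z_i|+2+|\Xi|$, where $\Xi$ has conditional second moment at most $32$. By Chebyshev's inequality for martingales, the sum of the $|\Xi|$ over the blocks is at most $7Q$, except with probability $32/Q$. In that case the initial values $|z_i|$ sum to at most $20Q$, so at least $Q/2$ blocks start with $|z_i|\le40$.

Apply the same inequality to the indicators of the favourable blocks, minus their conditional means. Except with a further probability $16/(p_0^2Q)$, there are at least $p_0Q/4\ge9\ell$ favourable blocks.

On $\mathcal E$, at most $\ell$ blocks start before $y$ reaches $0$. The remaining favourable blocks take $y$ to $8\pi\ell$ by time $6Q$. Step 2 then gives $t_\tau\le C_0\ell$. □

### Joining the modules

Multiplying all $f_i$ by $\lambda>0$ and dividing all $s_k$ by $\lambda$ changes neither the iterates nor the validity of $(G_q)$. We may therefore assume that

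$$s_k\le\min\{s_*,(1-\gamma)/9\}.\tag{12}$$

Our objective will have a $9$-Lipschitz continuous gradient. After undoing the scaling, its Lipschitz constant can be made as small as we wish.

Suppose that $\theta_k$ is non-increasing, and put $\theta(t)=\theta_k$ for $t\in[t_k,t_{k+1})$. The construction depends on three sequences, indexed by $j\ge1$:

- time scales $m_1<m_2<\cdots$, which are powers of $4$ larger than $C_0$;
- amplitudes $a_j\in[1/m_j,1]$, with the convention $a_0=a_1$;
- peak slopes $v_j\in[\max\{a_{j-1},a_j\},m_j]$.

Put $\ell_j=m_j/C_0$ and $\phi_j=a_j/\sqrt{\theta(4m_j)}$. We require

$$\theta(m_j)\le32\,\theta(4m_j)\quad\text{for all }j,\qquad\sup_j\frac{\phi_j}{(a_jm_j)^q}<\infty.\tag{13}$$

Divide the half-line $y\ge0$ into consecutive intervals: link 1, module 1, link 2, module 2, and so on. Module $j$ has the form $[Y_j-2a_j\ell_j,\ Y_j+(8\pi+2)a_j\ell_j]$. On it we set

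$$f=\text{const}+a_j^2F_{\ell_j}(X),\qquad h=a_j\phi_jH_{\ell_j}(X),\qquad X=\Big(\frac{y-Y_j}{a_j},\frac z{a_j}\Big).$$

Elsewhere we set $h=0$ and $\nabla f=(-u(y),z)$, with $u=a_1$ for $y\le0$.

Let $\epsilon=(2C_0)^{-1/2}$. Link $j$ consists of four segments of lengths

$$v_j,\qquad v_j,\qquad\tfrac32\epsilon a_jm_j,\qquad a_j.$$

The function $u$ is affine on each segment. At the five endpoints it takes the values $a_{j-1},\ v_j,\ \epsilon a_j,\ \epsilon a_j,\ a_j$, so it is $1$-Lipschitz continuous on the link. The additive constants are chosen to make $f$ continuous, with $f(0,0)=0$. The intervals cover the half-line because $a_j\ell_j\ge1/C_0$.

**Lemma 3.2.** *Under (12) and (13), the functions $f\pm h$ satisfy B and V$_q$, and $\nabla f$ is $9$-Lipschitz continuous. Let $\delta\in(0,1)$, and let $m_1$ be large enough in terms of $\delta$ and $\gamma$.*

*(i) On link $j$ and on module $j$,*

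$$f(y,z)\ge\frac{z^2}2+20\sum_{i<j}a_i^2\ell_i-3\sum_{i\le j}v_i^2-4a_j^2\ell_j.\tag{14}$$

*(ii) For $x^{(0)}=0$, the following hold on an event $\Omega_0$ of probability at least $1-\delta$.*

- *Algorithm 1 never backtracks.*
- *The iterates cross all links and modules in order, without returning to an earlier one.*
- *Module $j$ is crossed within the time interval $[m_j,4m_j]$, and (10) holds there in the coordinates $X$.*
- *Some iterate in link $j$ has $\|\nabla f\|\ge v_j/2$.*

**Proof.** Near both ends of module $j$ we have $h=0$ and $\nabla f=(-a_j,z)$. So the gradients of the pieces match, and $\nabla f$ is $9$-Lipschitz continuous. By (8) and (13), on module $j$,

$$\|\nabla^2h\|\le\frac{C\phi_j}{a_j\ell_j}\le C(a_jm_j)^{q-1}\le C,\qquad\|\nabla h\|\le C(a_j\ell_j)^q.$$

On the support of $h$ in that module we have $y\ge a_j\ell_j$. This proves B and V$_q$.

For (i), link $j$ lowers $f$ by at most $a_j^2\ell_j+3v_j^2$, while module $j$ raises it by $(8\pi-4)a_j^2\ell_j\ge21a_j^2\ell_j$. On the ratchet,

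$$F_\ell-\frac{z^2}2=y-\sin2y-4\chi(z)(1-\cos y)\ge-9.$$

Hence, within module $j$, the function $f-z^2/2$ falls at most $a_j^2(2\ell_j+9)$ below its value at the left end. For $\ell_1\ge9$, these facts give (14).

For (ii), we first run plain SGD. Suppose that it enters link $j$ on the first segment, at a time at most $m_j$, with $|z|\le m_j$. This is true for $j=1$. In the link,

$$y^{(k+1)}=y^{(k)}+s_ku(y^{(k)}),\qquad z^{(k+1)}=(1-s_k)z^{(k)}.$$

Since $u$ is $1$-Lipschitz continuous, the last iterate before the peak has $u\ge v_j/2$. For the same reason, the first iterate in module $j$ lies within $a_j$ of its left end. Extend $u$ by the value $a_j$ up to that iterate.

The integral of $1/u$ over step $k$ lies in $[0.9s_k,1.1s_k]$. The integral over the third segment is $\frac32m_j$. Over each other segment it is at most $1+\log r$, where $r\le m_j^2/\epsilon$ is the ratio of the extreme values of $u$ on that segment. For large $m_1$, crossing the link therefore takes a time between $m_j$ and $2m_j$. So module $j$ is entered at a time in $[m_j,3m_j]$, with $|z|\le m_je^{-m_j}\le a_j$.

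In the coordinates $X$, the iteration in the module is (9), with $\zeta_k=s_k\xi_k/\sqrt{\theta(4m_j)}$. By (13),

$$\mathbb E\zeta_k^2=\frac{s_k\theta_k}{\theta(4m_j)}\in[s_k,32s_k]\qquad\text{for }t_k\in[m_j,4m_j].$$

Condition on the past at the entry index, and apply Lemma 3.1 with time counted from that index. Except with probability $C_1/\ell_j$, the module is crossed by time $4m_j\le m_{j+1}$, with $|z|\le a_j\ell_j$. The last step moves $y$ by at most $s_*a_j<v_{j+1}$, so it lands on the first segment of the next link.

This closes the induction. The total failure probability is at most $\sum_jC_1/\ell_j\le2C_0C_1/m_1\le\delta$.

On the event of success, a step meets the support of $h$ only in the module being crossed. By (8) and (10), $s_k\nabla f_{\mathcal N_k}$ is Lipschitz continuous along every step, with constant at most $9s_k+C\ell_1^{-1/2}\le2(1-\gamma)$. By Lemma 2.1 and induction on $k$, Algorithm 1 produces the same iterates as plain SGD. □

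### The lower bounds

**Theorem 3.1.** *Let $q\in[0,1]$. Suppose that $s_k/N_k$ is non-increasing and that $(G_q)$ fails. For every $L>0$ and $\delta\in(0,1)$ there is a problem with $n=d=2$, satisfying A, B and V$_q$, for which the following hold. The objective is coercive and $\nabla f$ is $L$-Lipschitz continuous. From $x^{(0)}=0$, with probability at least $1-\delta$, we have $\alpha_k=s_k$ for all $k$ and*

$$f(x^{(k)})\to+\infty,\qquad\limsup_{k\to\infty}\|\nabla f(x^{(k)})\|=+\infty.$$

**Proof.** Rescale so that (12) holds, and let $b_i=4^{i(1+q)}\theta(4^{i+1})$. Let $\mathcal X$ be the space of sequences whose $1/(1-q)$th powers are summable if $q<1$, and the space of sequences tending to zero if $q=1$.

The indices $k$ with $t_k\in[4^{i+1},4^{i+2})$ satisfy $\rho_k\le C4^{-i(1-q)}b_i$, and their $s_k$ sum to at most $4^{i+2}$. So $b\in\mathcal X$ would imply $(G_q)$. Hence $b\notin\mathcal X$.

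Call $i\ge1$ *regular* if $b_i\ge b_{i-1}/2$. For regular $i$ we have $\theta(4^i)\le32\,\theta(4^{i+1})$. Let $b_i'=b_i$ for regular $i$, and $b_i'=0$ otherwise. Then $b_i\le b_i'+b_{i-1}/2$, so

$$b_i\le2^{-i}b_0+\sum_{r=1}^i2^{r-i}b_r'.$$

Convolution with a summable sequence preserves $\mathcal X$. Therefore $b'\notin\mathcal X$.

We now select indices $i$ and weights $w_i$.

- If $q<1$, set $w_i=\min\{1,(b_i')^{1/(1-q)}\}$ and keep the indices with $w_i\ge4^{-i}$.
- If $q=1$, keep infinitely many indices along which $b_i'$ is bounded away from zero, and set $w_i=1$.

In both cases the kept indices are regular, their weights have infinite sum, and $w_i^{1-q}/b_i$ is bounded on them. Discard finitely many so that the first is large enough for Lemma 3.2, and list the others as $i_1<i_2<\cdots$. Put

$$m_j=4^{i_j},\qquad a_j=\sqrt{w_{i_j}/m_j}\in[m_j^{-1},m_j^{-1/2}].$$

Then $\phi_j^2/(a_jm_j)^{2q}=w_{i_j}^{1-q}/b_{i_j}$, so (13) holds. Moreover,

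$$a_j^2\ell_j\le1,\qquad\sum_ja_j^2<\infty,\qquad\Sigma_j:=\sum_{i<j}a_i^2\ell_i\to\infty.$$

Choose $j_1<j_2<\cdots$ with $\Sigma_{j_r}\ge r^3$. Set $v_{j_r}=r$, and $v_j=\max\{a_{j-1},a_j\}$ for all other $j$. Then $\sum_{i\le j}v_i^2\le C+\Sigma_j$. On link $j$ and module $j$, (14) gives

$$f\ge z^2/2+17\Sigma_j-C.$$

For $y\le0$ we have $f=z^2/2+a_1|y|$. Thus $f$ is coercive, and A holds.

On $\Omega_0$ we have $y^{(k)}\to\infty$, hence $f(x^{(k)})\to\infty$. Some iterate in link $j_r$ has gradient norm at least $r/2$, so the gradients are unbounded. □

For slower growth, no choice of iteration index makes the expected squared gradient small.

**Theorem 3.2.** *Let $q\in[0,1]$, $s_k\equiv\alpha_{max}$ and $N_k=\lceil c(k+1)^p\rceil$, with $c>0$ and $0\le p\le2q$. For every $L>0$ there is a problem with $n=d=2$, satisfying A, B and V$_q$, with $f$ coercive and $\nabla f$ $L$-Lipschitz continuous, such that from $x^{(0)}=0$,*

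$$\inf_{k\ge0}\mathbb E\|\nabla f(x^{(k)})\|^2>0.$$

**Proof.** Rescale so that $s_k\equiv s$ satisfies (12). Take $m_j=4^{j-1}m_1$ and $a_j=v_j=1$. We have $\theta(m)/\theta(4m)\to4^p\le16$ and $\phi_j\le Cm_j^{p/2}\le Cm_j^q$. So (13) holds for large $m_1$.

For $j\ge2$, (14) gives $f\ge z^2/2+\ell_j-6$ on link $j$ and module $j$. Hence $f$ is coercive. Apply Lemma 3.2 with $\delta=1/32$, and consider the plain SGD iterates.

At $k=0$ the gradient has norm $1$. Fix $k\ge1$. Let $\mathcal R$ be the event that, for some $j$, we have $t_{k-1}\in[m_j,4m_j]$ and

$$x^{(k-1)}\in[Y_j-\ell_j/2,\ Y_j+(8\pi+\tfrac12)\ell_j]\times[-\ell_j,\ell_j].$$

On $\Omega_0\setminus\mathcal R$, (10) shows that $y^{(k)}$ lies in no ratchet. Therefore $|\partial_yf(x^{(k)})|\ge\epsilon$.

On $\mathcal R$ we have $x^{(k)}=\bar x-(0,\zeta_{k-1})$, where $\bar x$ is determined by the past. Since $\partial_zf$ increases in $z$ at rate at least $\frac12$, at least one of the two signs of $\zeta_{k-1}$ gives $|\partial_zf(x^{(k)})|\ge|\zeta_{k-1}|/2$. By the Paley–Zygmund inequality, $|\zeta_{k-1}|\ge\sqrt s/2$ with probability at least $3/16$. So, given $\mathcal R$, we have $|\partial_zf(x^{(k)})|\ge\sqrt s/4$ with probability at least $3/32$.

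Combining the two cases,

$$\mathbb P\Big(\Omega_0\cap\big\{\|\nabla f(x^{(k)})\|\ge\min\{\epsilon,\sqrt s/4\}\big\}\Big)\ge\frac3{32}-\frac1{32}=\frac1{16}.$$

On $\Omega_0$, Algorithm 1 gives the same iterates, so the bound holds for both methods. □

## 4. Consequences for common schedules

Call a schedule *$q$-admissible* if $\nabla f(x^{(k)})\to0$ a.s., from every starting point, on every problem satisfying A, B, V$_q$ and $\alpha_{max}<2/L$. For $q=1$ this involves no variance assumption.

**Corollary 4.1.** *A schedule with $s_k/N_k$ non-increasing is $q$-admissible if and only if $(G_q)$ holds. In particular:*

*(i) Let $s_k\equiv\alpha_{max}$, as in [1], and let $N_k$ be non-decreasing. The schedule is $1$-admissible if and only if $N_k/k^2\to\infty$. For $q<1$, it is $q$-admissible if and only if*

$$\sum_{k\ge1}\Big(\frac{k^{2q}}{N_k}\Big)^{1/(1-q)}<\infty.$$

*(ii) Let $s_k=\alpha_{max}(k+1)^{-\nu}$ and $N_k=\lceil c(k+1)^p\rceil$, with $\nu\in[0,1]$, $p\ge0$ and $c>0$. The schedule is $q$-admissible if and only if*

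$$\nu+p>(1+q)(1-\nu).$$

**Proof.** The equivalence follows from Theorems 2.1 and 3.1. For (i), use $t_k=k\alpha_{max}$. For (ii) with $\nu<1$, the quantity $\rho_k$ has order $k^{2q(1-\nu)-\nu-p}$, and substitution in $(G_q)$ gives the stated inequality. For $\nu=1$, $t_k$ has order $\log k$, and both conditions hold. □

For example, take plain SGD with one sample per iteration and learning rates proportional to $k^{-\nu}$, where $\frac12<\nu\le\frac23$. These rates satisfy the Robbins–Monro conditions. Nevertheless, by Theorem 3.1, they can drive a coercive average of two functions with Lipschitz continuous gradients to $+\infty$.

The best-iterate bound [1, Eq. (8)] has its own threshold.

**Corollary 4.2.** *Let $s_k\equiv\alpha_{max}$ and $N_k=\lceil c(k+1)^p\rceil$, with $p\ge0$ and $c>0$. Then $\min_{k<K}\mathbb E\|\nabla f(x^{(k)})\|^2\to0$ on every problem satisfying A, B, V$_q$ and $\alpha_{max}<2/L$ if and only if $p>2q$.*

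**Proof.** Necessity is Theorem 3.2. If $p>2q$, then $\rho_k\to0$. For $q<1$, divide the bound in Theorem 2.1(i) by $K$. For $q=1$, use Theorem 2.1(ii). □

Three remarks delimit these results.

1. The examples do not contradict [1, Theorem 2.1], which assumes summable variances along the iterates. They show when a schedule fixed in advance fails to deliver that hypothesis.

2. As in [1], only the average $f$ is assumed to be bounded below. If every $f_i$ is bounded below, the variance is at most $C(1+f-f^*)$ [5]. In that case (3) keeps $\mathbb Ef(x^{(k)})$ bounded whenever $\sum_ks_k^2/N_k<\infty$. For such schedules, any example as in Theorem 3.1 must have a component that is unbounded below.

3. The results are asymptotic, and the constants of the construction are very large. They concern independent sampling, and do not cover the capped, epoch-wise sampling of the Deep-LISA implementation in [1].

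## 5. Conclusions

For non-decreasing mini-batch sizes and independent sampling, we have found the exact a priori growth that the line search scheme of [1] needs for a.s. stationarity. At bounded variance the condition is $\sum_k1/N_k<\infty$, so the rule of [1] cannot be relaxed. The required growth increases with the growth of the variance. Under Assumptions A and B alone, it becomes $N_k/k^2\to\infty$. For plain SGD with a fixed mini-batch size, the same criterion moves the critical learning rate exponent from $1/2$ to $2/3$. We leave open the exact condition when $s_k/N_k$ is not monotone, where $(G_q)$ remains sufficient.
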